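# Duality Gaps Left by Subspaces of Immobile Indices in Linear Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality criterion of Kostyukova and Tchemisova for a linear semidefinite problem uses the whole subspace of immobile indices. Any subspace $V$ of it also defines a dual problem, which may leave a duality gap. For feasible problems with finite optimal value, we ask which subspaces $V$ are sufficient for strong duality and how the gap can depend on $V$.

We prove that a family of subspaces of $\mathbb R^k$ is the family of sufficient subspaces of some problem with a $k$-dimensional immobile index subspace if and only if it is nonempty, semialgebraic and closed under enlargement. For problems of singularity degree one with a finite duality gap, we characterize the gap as a function of $V$ by a sum of squares condition. Every nonincreasing semialgebraic real function that vanishes at $\mathbb R^k$ becomes a gap function once any positive multiple of the codimension of $V$ is added to it. For $k\ge 20$, however, some continuous function of this kind is not itself a gap function. No restriction is placed on the size of the problems constructed.

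**Key words.** Semidefinite Programming (SDP), subspace of immobile indices, partial facial reduction, duality gap, real Nullstellensatz.

**AMS subject classification.** 90C22, 90C34, 90C46, 14P10

## 1 Introduction

We study the linear SDP problem

$$
(P)\qquad \min_{x\in\mathbb R^n} c^Tx\quad\text{s.t.}\quad \mathcal A(x):=A_0+\sum_{j=1}^n x_jA_j\preceq 0,
$$

where $A_0,\dots,A_n$ are real symmetric $s\times s$ matrices. Throughout the paper its feasible set $\mathcal X$ is nonempty and its optimal value $val(P)$ is finite.

Kostyukova and Tchemisova [7] treat $(P)$ as a semi-infinite problem and call an index $l$ *immobile* if $l^T\mathcal A(x)l=0$ for all $x\in\mathcal X$. They show that the immobile indices form a subspace $\mathcal M$. Attaching a vector multiplier to each basis vector of $\mathcal M$ gives an optimality criterion that needs no constraint qualification, and their DIIS algorithm finds such a basis. The resulting dual problem is equivalent to the one obtained by facial reduction [2, 14].

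Often only a part of $\mathcal M$ is available. The DIIS algorithm may be stopped early, or replaced by a cheaper procedure such as those in [13, 20]. Every subspace $V\subset\mathcal M$ still gives a valid dual problem. This is the Lagrange dual when $V=0$ and the exact dual when $V=\mathcal M$. The following question therefore arises.

*Which subspaces of immobile indices can replace $\mathcal M$ in the optimality criterion, and how can the remaining duality gap depend on the subspace chosen?*

Two restrictions are evident: a larger subspace is never worse, and the dependence on $V$ is semialgebraic. We show that for the first half of the question there are no others (Theorem 2).

For the second half there is a further restriction. The decrease of the gap from a subspace $W$ to a larger subspace $V$ must be a sum of squares of functions of $W$ taken from one finite-dimensional space. Theorem 1 turns this into two criteria for finite gap functions. One concerns arbitrary problems and a subspace of $\mathcal M$ that closes the gap. The other concerns problems of singularity degree one and the whole of $\mathcal M$. The restriction disappears after an arbitrarily small perturbation of the function (Theorem 3), but it is not vacuous (Theorem 4).

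The failure of Lagrange duality, which is the case $V=0$, is analysed in [11, 12]. Values inside the duality gap are obtained in [17, 18] by perturbing the problem. We know of no earlier description of the gap as a function of the subspace $V$.

Section 2 introduces the partial dual problems. Section 3 contains the criteria and their proofs, and section 4 derives their consequences. Section 5 relates the results and methods to earlier work, and section 6 concludes.

## 2 Linear semidefinite problem: subspaces of immobile indices and partial dual problems

### 2.1 Definitions

We write $\mathcal S(s)$ for the symmetric $s\times s$ matrices and $\mathcal P(s)$ for the positive semidefinite ones. We put $A\bullet B=\operatorname{trace}(AB)$, also for nonsymmetric matrices. The range of a matrix $B$ is $\mathcal R(B)$, and $P_V$ is the orthogonal projector onto a subspace $V$.

The subspace of immobile indices is

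$$
\mathcal M=\{l\in\mathbb R^s:\ \mathcal A(x)l=0\ \ \forall x\in\mathcal X\}.
$$

By [7, Lemma 2], there is a point $\bar x\in\mathcal X$ with $\ker\mathcal A(\bar x)=\mathcal M$.

Problem $(P)$ has *singularity degree one* [16] if $\mathcal M\ne0$ and there is a matrix $\Omega_1$ with

$$
\Omega_1\succeq0,\qquad \mathcal R(\Omega_1)=\mathcal M,\qquad \Omega_1\bullet A_j=0,\quad j=0,\dots,n. \tag{1}
$$

This means that a single iteration of the DIIS algorithm can find all of $\mathcal M$.

For a subspace $V\subset\mathcal M$, consider the *partial dual problem*

$$
(D_V)\qquad
\begin{aligned}
&\sup\ (\Omega+\Upsilon)\bullet A_0\\
&\ \text{s.t. } (\Omega+\Upsilon)\bullet A_j+c_j=0,\quad j=1,\dots,n,\\
&\qquad \Omega\in\mathcal P(s),\quad \Upsilon\in\mathbb R^{s\times s},\quad \mathcal R(\Upsilon)\subset V.
\end{aligned}
$$

Only the matrix $U=\Omega+(\Upsilon+\Upsilon^T)/2$ matters here. Apart from the equations, it ranges over all symmetric matrices whose quadratic form is nonnegative on $V^\perp$.

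If $x\in\mathcal X$ and $(\Omega,\Upsilon)$ is feasible in $(D_V)$, then $\mathcal A(x)\Upsilon=0$, and so

$$
c^Tx-(\Omega+\Upsilon)\bullet A_0=-\Omega\bullet\mathcal A(x)\ge0. \tag{2}
$$

**Definition 1** *The gap left by $V$ is $\operatorname{gap}(V):=val(P)-val(D_V)\in[0,+\infty]$. The subspace $V$ is sufficient if $\operatorname{gap}(V)=0$ and $(D_V)$ has an optimal solution.*

Suppose $x^0$ is optimal in $(P)$. By (2), $V$ is sufficient exactly when the optimality conditions of [7, Theorem 2] hold at $x^0$ with $V$ in place of $\mathcal M$. The subspace $\mathcal M$ itself is always sufficient [2, 7, 14].

Let $\mathbb L_k$, $k\ge1$, be the set of all subspaces of $\mathbb R^k$. Identifying $V$ with $P_V$ makes it a compact algebraic subset of $\mathcal S(k)$. A function $\gamma$ on $\mathbb L_k$ is *nonincreasing* if $W\subset V$ implies $\gamma(W)\ge\gamma(V)$.

**Definition 2** *Let $\mathcal K\subset\mathcal M$ be a $k$-dimensional subspace, identified with $\mathbb R^k$ by a choice of basis. A function $\gamma:\mathbb L_k\to\mathbb R$ is the gap function of $(P)$ on $\mathcal K$ if $\gamma(V)=\operatorname{gap}(V)$ for all $V\subset\mathcal K$.*

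We use four standard facts of semialgebraic geometry (see [1]):

- Sets defined by first order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic function of $\varepsilon\in(0,1)$ has a limit as $\varepsilon\downarrow0$.
- A semialgebraic map on a cube is smooth on a dense open subset.

In particular, gap functions are semialgebraic. They are also nonincreasing, since the feasible set of $(D_V)$ grows with $V$.

### 2.2 The number of immobile indices needed

We first record that the minimal sufficient subspaces have small dimension. This follows from a known fact of linear algebra [4]: an affine space of real matrices, all of rank at least $r$, has codimension at least $r(r+1)/2$.

**Proposition 1** *Every sufficient subspace contains a sufficient subspace whose dimension $r$ satisfies $r(r+1)/2\le n-\dim\mathcal X$. For every $r\ge1$ there is a problem with $n-\dim\mathcal X=r(r+1)/2$ and no sufficient subspace of dimension less than $r$.*

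**Proof.** Let $V$ be sufficient and let $(\Omega,\Upsilon)$ be optimal in $(D_V)$. To each matrix $\Upsilon'$ with range in $V$ assign the affine function $x\mapsto\Upsilon'\bullet\mathcal A(x)$. These functions vanish on $\mathcal X$, so they lie in a space of dimension $n-\dim\mathcal X$.

Hence, among the matrices with range in $V$, those giving the same function as $\Upsilon$ form an affine space of codimension at most $n-\dim\mathcal X$. Choose $\Upsilon'$ of least rank $r$ in this space. Then $r(r+1)/2\le n-\dim\mathcal X$, and the pair $(\Omega,\Upsilon')$ shows that $\mathcal R(\Upsilon')$ is sufficient.

For the second statement, minimize $\operatorname{trace}B$ over $B\in\mathcal S(r)$ subject to

$$
\begin{pmatrix}0&B\\ B&-I\end{pmatrix}\preceq0 .
$$

Here $\mathcal X=\{0\}$ and $\mathcal M=\mathbb R^r\oplus0$. A dual pair with objective value $0$ has $\Omega_{22}=0$, hence $\Omega_{12}=0$. The equations then say that the symmetric part of the block $\Upsilon_{12}$ is $-I$. So $\Upsilon_{12}$ is invertible and $V=\mathcal M$. ■

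### 2.3 Example

With variables $B\in\mathbb R^{2\times2}$ and $\zeta,y\in\mathbb R$, consider

$$
\min y\quad\text{s.t.}\quad
\operatorname{diag}\left(\begin{pmatrix}0&B\\B^T&-\zeta I\end{pmatrix},\ 1-y-B_{11},\ 1-y-B_{22},\ -y\right)\preceq0 .
$$

Feasibility means $B=0$, $\zeta\ge0$, $y\ge1$. Thus $val(P)=1$ and $\mathcal M=\operatorname{span}(e_1,e_2)$.

In $(D_V)$, the equation for $\zeta$ forces the third and fourth rows of $\Omega$ to vanish. Let $\omega_1,\omega_2,\omega_3\ge0$ be the last three diagonal entries of $\Omega$. The equation for $y$ gives $\omega_1+\omega_2+\omega_3=1$. The equations for $B$ say that the third and fourth columns of $\Upsilon$ are $\omega_1e_1$ and $\omega_2e_2$. The objective is $\omega_1+\omega_2$.

Therefore $\operatorname{gap}(V)=0$ if $V$ contains $e_1$ or $e_2$, and $\operatorname{gap}(V)=1$ otherwise. Each of the immobile indices $e_1$, $e_2$ closes the gap alone, while the immobile index $e_1+e_2$ does not reduce it at all.

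## 3 Criteria for gap functions

### 3.1 Formulation of the criteria

**Definition 3** *A function $\gamma:\mathbb L_k\to\mathbb R$ is factorable if there are an integer $N$, a semialgebraic map $g:\mathbb L_k\to\mathbb R^N$ and matrices $Z_V\in\mathcal P(N)$, $V\in\mathbb L_k$, such that*

$$
\gamma(W)-\gamma(V)=g(W)^TZ_V\,g(W)\qquad\text{whenever } W\subset V. \tag{3}
$$

*It is boundedly factorable if $g$ can be chosen bounded.*

A factorable function is nonincreasing, hence bounded. Taking $V=\mathbb R^k$ in (3) shows that it is semialgebraic.

**Theorem 1** *Let $\gamma:\mathbb L_k\to\mathbb R$ satisfy $\gamma(\mathbb R^k)=0$.*

*(i) The function $\gamma$ is the gap function of some problem $(P)$ on some $k$-dimensional subspace $\mathcal K\subset\mathcal M$ if and only if $\gamma$ is factorable.*

*(ii) The function $\gamma$ is the gap function of some problem $(P)$ of singularity degree one on $\mathcal K=\mathcal M$ if and only if $\gamma$ is boundedly factorable.*

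*In both cases the problem can be chosen so that $(P)$ and all $(D_V)$, $V\subset\mathcal K$, have optimal solutions, and $l^TA_jl=0$ for all $l\in\mathcal K$ and $j=0,\dots,n$.*

### 3.2 Necessity

We start with a standard form of strong duality.

**Lemma 1** *Let $F$ be the nonempty set of pairs $\xi=(\Omega,y)$ in an affine space that satisfy $\Omega\succeq0$. Let $\varphi$ be an affine function with finite infimum $\mu$ on $F$. Then there is $S\succeq0$ such that $\varphi(\xi)-\mu=S\bullet\Omega$ for all $\xi\in F$.*

**Proof.** By convexity, the range of $\Omega$ at some point of $F$ contains its range at all other points. Let $E$ be a matrix whose columns form an orthonormal basis of this range, and substitute $\Omega=E\Pi E^T$. The new constraint $\Pi\succeq0$ satisfies the Slater condition. Conic duality gives $S'\succeq0$ with $\varphi-\mu=S'\bullet\Pi$ on $F$. Put $S=ES'E^T$. ■

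**Proof of necessity in Theorem 1.** (i) For $\xi=(\Omega,\Upsilon)$ put $\varphi(\xi)=val(P)-(\Omega+\Upsilon)\bullet A_0$. The infimum of $\varphi$ on the feasible set of $(D_V)$ is $\gamma(V)$. Lemma 1 gives $S_V\succeq0$ such that

$$
\varphi(\xi)-\gamma(V)=S_V\bullet\Omega\qquad\text{for all }\xi\text{ feasible in }(D_V). \tag{4}
$$

For $W\in\mathbb L_k$ and $0<\varepsilon<1$, select semialgebraically a feasible pair $\xi(W,\varepsilon)$ of $(D_W)$ with $\varphi(\xi(W,\varepsilon))<\gamma(W)+\varepsilon$. Let $\Omega(W,\varepsilon)$ be its first component, and put $G(W,\varepsilon)=\Omega(W,\varepsilon)^{1/2}$.

If $W\subset V$, this pair is also feasible in $(D_V)$. So (4) gives, in the Frobenius norm,

$$
\gamma(W)-\gamma(V)=\lim_{\varepsilon\downarrow0}\big\|G(W,\varepsilon)S_V^{1/2}\big\|^2. \tag{5}
$$

The matrices $G(W,\varepsilon)$ need not converge. Let $E_W$ be the subspace of those $\lambda\in\mathbb R^s$ for which $G(W,\varepsilon)\lambda$ has a finite limit, and put

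$$
G_0(W)=\lim_{\varepsilon\downarrow0}G(W,\varepsilon)P_{E_W}.
$$

This is a semialgebraic map of $W$.

Let $W\subset V$ and let $\lambda$ be a column of $S_V^{1/2}$. By (5), the semialgebraic curve $G(W,\varepsilon)\lambda$ is bounded, so $\lambda\in E_W$. Consequently

$$
\gamma(W)-\gamma(V)=\big\|G_0(W)S_V^{1/2}\big\|^2 .
$$

The right-hand side is a positive semidefinite quadratic form in the entries of $G_0(W)$. This proves (3).

(ii) Let $\Omega_1$ satisfy (1). Adding $\Omega_1$ to $\Omega$ changes neither feasibility nor $\varphi$. By (4), $S_V\bullet\Omega_1=0$, and so $S_V$ vanishes on $\mathcal M$. Hence (5) remains true for

$$
G(W,\varepsilon)=\big(P_{\mathcal M^\perp}\Omega(W,\varepsilon)P_{\mathcal M^\perp}\big)^{1/2}.
$$

By (2),

$$
-\mathcal A(\bar x)\bullet\Omega(W,\varepsilon)\le c^T\bar x-val(P)+\gamma(0)+1 .
$$

The matrix $-\mathcal A(\bar x)$ vanishes on $\mathcal M$ and is positive definite on $\mathcal M^\perp$. Therefore $G$ is uniformly bounded, and so is $G_0$. ■

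### 3.3 Sufficiency

Two lemmas are required. The first converts an affine space of matrices into an SDP problem with a known gap function.

**Lemma 2** *Let $\mathcal E\subset\mathbb R^{k\times p}\times\mathcal S(p)$ be an affine space of pairs $(H,\Pi)$ that contains a pair with $\Pi\succeq0$ and $\Pi_{pp}=0$. Then there is a problem $(P)$ with $s=k+p$ that has the following properties.*

*(a) The point $x=0$ is optimal, the leading $k\times k$ block of every $A_j$ is zero, and $\mathcal K:=\mathbb R^k\oplus0\subset\mathcal M$.*

*(b) For every $V\in\mathbb L_k$,*

$$
\operatorname{gap}(V)=\inf\big\{\Pi_{pp}:\ (H,\Pi)\in\mathcal E,\ \ \Pi\succeq0,\ \ H^Tw\in\mathcal R(\Pi)\ \text{ for all } w\in\mathbb R^k,\ w\perp V\big\}.
$$

*If the infimum is attained, then $(D_V)$ has an optimal solution.*

*(c) If the set $\{\Pi:(H,\Pi)\in\mathcal E,\ \Pi\succeq0\}$ is bounded, then $\mathcal M=\mathcal K$ and $(P)$ has singularity degree one.*

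**Proof.** Let $\hat{\mathcal E}$ be the affine space of matrices

$$
U=\begin{pmatrix}U_{11}&H\\H^T&\Pi\end{pmatrix},\qquad U_{11}\in\mathcal S(k),\quad (H,\Pi)\in\mathcal E .
$$

Describe it by equations $U\bullet A_j+c_j=0$, $j=1,\dots,n$, with symmetric $A_j$, and put $A_0=-e_se_s^T$.

(a) Since $U_{11}$ is free, all leading blocks vanish. A negative semidefinite matrix with zero leading block annihilates $\mathcal K$, so $\mathcal K\subset\mathcal M$. The point $x=0$ is feasible. The pair with $\Pi_{pp}=0$ gives a feasible solution of $(D_{\mathcal K})$ with value $0$. By (2), $x=0$ is optimal and $val(P)=0$.

(b) The objective of $(D_V)$ is $-\Pi_{pp}$. A matrix $U\in\hat{\mathcal E}$ is feasible in $(D_V)$ exactly when

$$
w^TU_{11}w+2\eta^TH^Tw+\eta^T\Pi\eta\ge0\qquad\text{for all } w\perp V,\ \eta\in\mathbb R^p .
$$

This inequality implies $\Pi\succeq0$ and $H^Tw\perp\ker\Pi$ for all $w\perp V$. Conversely, suppose these conditions hold, and take $U_{11}=H\Pi^+H^T$, where $\Pi^+$ is the pseudoinverse. Then the left-hand side equals $(\eta+\Pi^+H^Tw)^T\Pi(\eta+\Pi^+H^Tw)$, which is nonnegative.

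(c) By boundedness, the $\Pi$-components of the direction space of $\mathcal E$ form a subspace containing no nonzero positive semidefinite matrix. Hence some $C\succ0$ is orthogonal to this subspace.

The matrix $\operatorname{diag}(0,C)$ is then orthogonal to the direction space of $\hat{\mathcal E}$, so it is a linear combination of $A_1,\dots,A_n$. Thus $\mathcal A(x)=A_0-\operatorname{diag}(0,C)$ for some $x$. This $x$ is feasible and $\ker\mathcal A(x)=\mathcal K$. So $\mathcal M=\mathcal K$, and (1) holds with $\Omega_1=P_{\mathcal K}$. ■

The second lemma rests on the real Nullstellensatz with degree bounds [9], which we use in the following form.

*For all $\nu$ and $e$ there is $D_0$ with this property. If $h,f\in\mathbb R[z_1,\dots,z_\nu]$ have degree at most $e$ and $f$ vanishes at every real zero of $h$, then there is a polynomial identity*

$$
f^{2r}+\sum_i\sigma_i^2=\omega h,\qquad r\ge0, \tag{6}
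$$

*in which every term has degree at most $D_0$.*

The essential point is that $D_0$ does not depend on the coefficients of $h$ and $f$.

Call a linear functional $L$ on the polynomials of degree at most $2D$ a *state of order $D$* if $L(1)=1$ and $L(\sigma^2)\ge0$ whenever $\deg\sigma\le D$. A state satisfies the Cauchy–Schwarz inequality $L(\sigma\tau)^2\le L(\sigma^2)L(\tau^2)$ for polynomials $\sigma,\tau$ of degree at most $D$.

**Lemma 3** *For all $\nu$ and $e$ there is $D\ge e$ with the following property. Let $h,f\in\mathbb R[z_1,\dots,z_\nu]$ have degree at most $e$. Suppose that $h$ is a sum of squares and that $f$ vanishes at every real zero of $h$. Then every state $L$ of order $D$ with $L(h)=0$ satisfies $L(f)=0$.*

**Proof.** Multiply (6) by an even power of $f$ so that the exponent $2r$ becomes $2^a$ with $a\ge1$. This can be done with all degrees bounded by $D:=2D_0+2e$.

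Write $h=\sum h_i^2$. From $L(h)=0$ we get $L(h_i^2)=0$ for all $i$. By the Cauchy–Schwarz inequality, $L(h_i\cdot\omega h_i)=0$, and hence $L(\omega h)=0$. Now (6) gives $L(f^{2^a})=0$. Applying $L(f^{2^{b-1}})^2\le L(f^{2^b})$ for $b=a,\dots,1$ yields $L(f)=0$. ■

**Proof of sufficiency in Theorem 1.** Let $g$ and $Z_V$ satisfy (3). Note that $0\le\gamma\le\gamma(0)$.

*1. An algebraic description of the graph.* The set

$$
Y=\{(P_W,\gamma(W),g(W)):\ W\in\mathbb L_k\}
$$

is semialgebraic. Denote its coordinates by $y=(X,t,\eta)\in\mathcal S(k)\times\mathbb R\times\mathbb R^N$, and write it as a finite union

$$
Y=\bigcup_i\{y:\ q_{i0}(y)=0,\ q_{i1}(y)>0,\dots,q_{id}(y)>0\}.
$$

Introduce variables $u_1,\dots,u_d$, put $z=(y,u)$, and define

$$
h(z)=\prod_i\Big(q_{i0}(y)^2+\sum_{j=1}^d\big(q_{ij}(y)-u_j^2\big)^2\Big),\qquad q(z)=u_1\cdots u_d .
$$

The polynomial $h$ is a sum of squares. The set $\hat Y=\{z:h(z)=0,\ q(z)\ne0\}$ projects onto $Y$, and it is bounded if $g$ is bounded.

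For $V\in\mathbb L_k$ put

$$
h_V=h+\|(I-P_V)X\|^2,\qquad f_V=t-\gamma(V)-\eta^TZ_V\eta .
$$

At a zero of $h_V$ with $q\ne0$ we have $y=(P_W,\gamma(W),g(W))$ for some $W\subset V$, so $f_V=0$ by (3). Thus $q^2f_V^2$ vanishes at every real zero of $h_V$.

Both $h_V$ and $q^2f_V^2$ have degree at most $e:=\max\{\deg h,\,2d+4\}$, whatever $V$ is. Fix the corresponding order $D$ from Lemma 3.

*2. A formula for $\gamma$.* Let $\mathcal L$ be the set of states $L$ of order $D$ with $L(h)=0$ and $L(t)\ge0$. If $g$ is bounded, we also require

$$
L\Big(\sum_{|\alpha|\le D}z^{2\alpha}\Big)\le R, \tag{7}
$$

where $R$ is an upper bound for this polynomial on $\hat Y$.

Let $m(z)$ be the vector of all monomials of degree at most two, and let $\kappa$ be its length. Applying $L$ entrywise, define the symmetric matrices

$$
\Phi(L)=L(X^2),\qquad \Psi_0(L)=L(mm^T),\qquad \Psi_1(L)=L(q^2mm^T).
$$

Call $L\in\mathcal L$ *admissible for $V$* if either $V=\mathbb R^k$, or

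$$
\mathcal R(\Phi(L))\subset V\quad\text{and}\quad \mathcal R(\Psi_0(L))\subset\mathcal R(\Psi_1(L)). \tag{8}
$$

We claim that

$$
\gamma(V)=\min\{L(t):\ L\text{ is admissible for }V\}. \tag{9}
$$

Let $L$ be the evaluation at a point $z\in\hat Y$ lying over $(P_V,\gamma(V),g(V))$. Then $L\in\mathcal L$, $\Phi(L)=P_V$, and $\Psi_1(L)=q(z)^2\Psi_0(L)$ with $q(z)\ne0$. So $L$ is admissible, and $L(t)=\gamma(V)$.

Conversely, let $L$ be admissible for $V$. If $V=\mathbb R^k$, then $L(t)\ge0=\gamma(V)$. Otherwise the first inclusion in (8) gives

$$
L(h_V)=L(h)+(I-P_V)\bullet\Phi(L)=0 .
$$

By Lemma 3, $L(q^2f_V^2)=0$. Write $f_V=\beta^Tm$. Then $\beta^T\Psi_1(L)\beta=0$, and since $\Psi_1(L)\succeq0$, we get $\Psi_1(L)\beta=0$.

The second inclusion in (8) now gives $\Psi_0(L)\beta=0$. The entry of this vector that corresponds to the monomial $1$ is $L(f_V)$. Therefore

$$
L(t)=\gamma(V)+L(\eta^TZ_V\eta)\ge\gamma(V),
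$$

and (9) is proved.

*3. The SDP problem.* Let $\Lambda(L)=\big(L(z^{\alpha+\alpha'})\big)_{|\alpha|,|\alpha'|\le D}$ be the moment matrix of $L$. Put

$$
\Pi(L)=\operatorname{diag}\big(0_{k\times k},\ I_{k\kappa}\otimes\Psi_1(L),\ \Lambda(L),\ R-\operatorname{trace}\Lambda(L),\ L(t)\big),
$$

$$
H(L)=\big(\Phi(L),\ I_k\otimes\operatorname{vec}(\Psi_0(L))^T,\ 0\big).
$$

The block containing $R$ is omitted when (7) is not imposed. The operator $\operatorname{vec}$ stacks the columns of a matrix, and $H(L)$ is padded with zeros to the width $p$ of $\Pi(L)$.

Let $\mathcal E$ be the affine space of pairs $(H(L),\Pi(L))$, where $L$ ranges over all linear functionals with $L(1)=1$ and $L(h)=0$. For such $L$ we have $\Pi(L)\succeq0$ exactly when $L\in\mathcal L$. Also $\Pi(L)_{pp}=L(t)$.

For $w\in\mathbb R^k$,

$$
H(L)^Tw=\big(\Phi(L)w,\ w\otimes\operatorname{vec}\Psi_0(L),\ 0\big).
$$

When $w\ne0$, this vector lies in $\mathcal R(\Pi(L))$ if and only if $\Phi(L)w=0$ and every column of $\Psi_0(L)$ lies in $\mathcal R(\Psi_1(L))$. Hence the constraints in Lemma 2(b) say precisely that $L$ is admissible for $V$.

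Formula (9) with $V=\mathbb R^k$ supplies the pair with $\Pi_{pp}=0$ required in Lemma 2. That lemma and (9) give a problem with gap function $\gamma$ on $\mathcal K$ and with the additional properties stated in the theorem.

If $g$ is bounded, then (7) bounds $\Lambda(L)$, and hence $\Pi(L)$, on $\mathcal L$. By Lemma 2(c), $\mathcal M=\mathcal K$ and the singularity degree is one. ■

**Remark 1** *In the problems just constructed, all the forms $l^TA_jl$ vanish on $\mathcal K$. So every nonzero subspace $V\subset\mathcal K$ is a possible output of the first iteration of the DIIS algorithm. Each value $\gamma(V)$ with $V\neq0$ is therefore the gap left by an actual step of facial reduction.*

## 4 Sufficient subspaces and monotone functions

### 4.1 Families of sufficient subspaces

A family $\mathcal U\subset\mathbb L_k$ is *closed under enlargement* if $W\in\mathcal U$ and $W\subset V$ imply $V\in\mathcal U$.

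**Theorem 2** *A family $\mathcal U\subset\mathbb L_k$ is the family of sufficient subspaces of some problem $(P)$ with $\mathcal M\cong\mathbb R^k$ if and only if it is nonempty, semialgebraic and closed under enlargement.*

*The problem can be chosen to have an optimal solution and singularity degree one, and to satisfy $\operatorname{gap}(V)=1$ for every $V\notin\mathcal U$.*

**Proof.** The sufficient subspaces include $\mathcal M$ and are defined by a first order formula. They are closed under enlargement because the feasible set of $(D_V)$ grows with $V$.

Conversely, let $\gamma=0$ on $\mathcal U$ and $\gamma=1$ elsewhere. Then $\gamma(\mathbb R^k)=0$. Put $N=1$, $g=\gamma$ and $Z_V=1-\gamma(V)$, and let $W\subset V$.

If $V\in\mathcal U$, both sides of (3) equal $\gamma(W)$. If $V\notin\mathcal U$, then $W\notin\mathcal U$ and both sides vanish. It remains to apply Theorem 1(ii). ■

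For instance, let $k\ge2$ and take any semialgebraic set of lines in $\mathbb R^k$, together with all subspaces of dimension at least two. By Theorem 2, there is a problem in which the single immobile indices that close the gap are exactly those spanning the chosen lines. This set of lines may be finite, dense, or neither open nor closed.

### 4.2 Functions that are gap functions

**Theorem 3** *Let $\gamma:\mathbb L_k\to\mathbb R$ be semialgebraic and nonincreasing, with $\gamma(\mathbb R^k)=0$. Each of the following is the gap function, on the whole of $\mathcal M$, of a problem of singularity degree one:*

*(a) the function $\gamma$, if it takes finitely many values;*

*(b) the function $\gamma$, if $k\le2$;*

*(c) the function $\gamma_\delta(V)=\gamma(V)+\delta\,(k-\dim V)$, for every $k$ and every $\delta>0$.*

**Proof.** By Theorem 1(ii), it is enough to find a factorization (3) with bounded $g$. We write $a_+=\max\{a,0\}$.

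(a) Index the coordinates of $g$ by the values $\theta$ of $\gamma$. Let $g(W)$ be the unit vector with index $\gamma(W)$, and put $Z_V=\operatorname{diag}\big((\theta-\gamma(V))_+\big)$.

(b) Put $g(W)=(\sqrt{\gamma(W)},\chi(W))$, where $\chi(0)=1$ and $\chi(W)=0$ for $W\ne0$. Take $Z_V=\operatorname{diag}(1,0)$ for $V=\mathbb R^k$, and $Z_V=\operatorname{diag}(0,\gamma(0)-\gamma(V))$ otherwise. In the latter case the only subspaces of $V$ are $0$ and $V$, so (3) holds.

(c) Put $\theta(W)=\delta\lfloor\gamma_\delta(W)/\delta\rfloor$. This semialgebraic function takes finitely many values. If $W\subsetneq V$, then

$$
\theta(W)>\gamma_\delta(W)-\delta\ge\gamma_\delta(V).
$$

Let $g$ consist of two-dimensional blocks indexed by pairs $(j,\theta)$, where $0\le j\le k$ and $\theta$ is one of these values. The only nonzero block of $g(W)$ has index $(\dim W,\theta(W))$ and equals

$$
\Big(1,\ \sqrt{\gamma_\delta(W)-\theta(W)}\Big).
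$$

Let $Z_V$ be block diagonal. Its block with index $(j,\theta)$ is $\operatorname{diag}\big((\theta-\gamma_\delta(V))_+,\,1\big)$ if $j<\dim V$, and zero otherwise.

For $W=V$ both sides of (3) vanish. For $W\subsetneq V$ the right-hand side is

$$
\big(\theta(W)-\gamma_\delta(V)\big)+\big(\gamma_\delta(W)-\theta(W)\big)=\gamma_\delta(W)-\gamma_\delta(V).\qquad ■
$$

### 4.3 A function that is not a gap function

In Theorem 3(c) one cannot in general take $\delta=0$.

**Theorem 4** *For every $k\ge20$ there is a continuous, semialgebraic, nonincreasing function $\gamma:\mathbb L_k\to\mathbb R$ with $\gamma(\mathbb R^k)=0$ that is not the gap function of any problem $(P)$ on any subspace of immobile indices.*

**Proof.** The quartic form

$$
Q(y)=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4
$$

is nonnegative and is not a sum of squares of quadratic forms [3].

Let $J=[0,1]^5$. For $(y,t)\in J$, let $\mu(y,t)\in\mathbb R^k$ have the following coordinates: the fifteen monomials in $y$ of degree at most two, the four partial derivatives of $Q$ at $y$, the number $Q(y)-t$, and $k-20$ zeros.

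The polynomial $Q(y-a)-Q(y)+a^T\nabla Q(y)$ has degree at most two in $y$. Hence there is a nonzero vector $\ell(a,b)\in\mathbb R^k$, depending polynomially on $(a,b)$, such that

$$
\ell(a,b)^T\mu(y,t)=b-t+Q(y-a). \tag{10}
$$

Put $C=\max_J\|\ell\|$ and define

$$
\gamma(V)=\min_{(y,t)\in J}\big\{t+C\operatorname{dist}(\mu(y,t),V)\big\}.
$$

This function is continuous, semialgebraic and nonincreasing, and $\gamma(\mathbb R^k)=0$.

For $(a,b)\in J$, let $W(a,b)$ be the line spanned by $\mu(a,b)$ and let $V(a,b)=\ell(a,b)^\perp$. By (10), $W(a,b)\subset V(a,b)$. By definition, $\gamma(W(a,b))\le b$. On the other hand, for all $(y,t)\in J$,

$$
t+C\operatorname{dist}(\mu(y,t),V(a,b))\ge t+\ell(a,b)^T\mu(y,t)=b+Q(y-a)\ge b .
$$

Since $\gamma$ is nonincreasing, it follows that

$$
\gamma(W(a,b))=\gamma(V(a,b))=b. \tag{11}
$$

Suppose $\gamma$ is a gap function. By Theorem 1(i), it satisfies (3). The semialgebraic map $(y,t)\mapsto g(W(y,t))$ is smooth near some interior point $(a,b)$ of $J$. Fix such a point and put $V=V(a,b)$.

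For small $\eta\in\mathbb R^4$, the line $W_\eta:=W(a+\eta,\,b+Q(\eta))$ lies in $V$, by (10). From (3) and (11),

$$
Q(\eta)=\gamma(W_\eta)-\gamma(V)=\|\psi(\eta)\|^2,\qquad \psi(\eta):=Z_V^{1/2}g(W_\eta).
$$

The map $\psi$ is smooth near $0$, and $\|\psi(\eta)\|=O(\|\eta\|^2)$. So its Taylor expansion begins with a vector $\psi_2$ of quadratic forms. Replacing $\eta$ by $\lambda\eta$, dividing by $\lambda^4$ and letting $\lambda\to0$ gives $Q=\|\psi_2\|^2$. This contradicts the choice of $Q$. ■

Together, Theorems 3(c) and 4 show that for $k\ge20$ a uniform limit of continuous gap functions can be semialgebraic without being a gap function.

## 5 Comparison with other results

The exact duals of [2, 7, 14] correspond to $V=\mathcal M$. Pataki [11, 12] describes how Lagrange duality can fail, which concerns $V=0$. The procedures of [13, 20] produce particular intermediate subspaces. The results above concern all intermediate subspaces at once.

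In particular, Theorem 2 and Remark 1 show that the benefit of a partial reduction cannot be predicted from the dimension of $V$ alone. Any proper subspace may leave the entire gap while all other subspaces, apart from those contained in it, close the gap.

Tsuchiya, Lourenço, Muramatsu and Okuno [17, 18] reach values inside the gap by perturbing the primal and the dual problem simultaneously. Their limiting value depends on the ratio of two perturbation parameters. In the present paper the data of the problem remain unchanged.

Condition (3) is modelled on the factorization theorems of Yannakakis [19] and of Gouveia, Parrilo and Thomas [6]. Once the possible nonattainment in $(D_W)$ is dealt with, the necessity proof follows their idea. The converse is different. In those theorems the whole slack operator is factored, and this gives the lift directly. Here (3) is known only for nested pairs $W\subset V$, and the uniform degree bound in Lemma 3 is what produces a single problem valid for all $V$.

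Two devices in the sufficiency proof come from elsewhere. The use of moment matrices to detect polynomials vanishing on a real variety is due to Lasserre, Laurent and Rostalski [8]. The use of range inclusions to represent nonclosed convex sets appears in Netzer [10].

The last step in the proof of Theorem 4 is Scheiderer's local obstruction to semidefinite representability [15], in the form with semialgebraic functions used by Fawzi [5]. What is added here is the placement of the translates of $Q$ along incident lines and hyperplanes of immobile indices.

## 6 Conclusions

The families of subspaces that can replace the immobile index subspace in the optimality criterion of [7] are exactly the nonempty semialgebraic families closed under enlargement. Finite gap functions obey one further law, the factorization (3). This law characterizes them on subspaces of $\mathcal M$ that close the gap. With bounded factors, it characterizes them on the whole of $\mathcal M$ for problems of singularity degree one.

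Three matters are not settled here. For problems of higher singularity degree, the gap functions on the whole of $\mathcal M$ are factorable, but we do not describe them exactly. The least $k$ for which the conclusion of Theorem 4 holds lies between $3$ and $20$. Finally, our construction inherits the large degree bounds of the real Nullstellensatz, and we make no claim about the smallest problem with a given gap function.
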